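# Key Leakage under Optimal Smart Detection of Oracle Attacks: A $\sqrt L$ Threshold for Efficient Detectors, Assuming Bipartite Planted Clique

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the leakage exponent of the game between a smart watermark detector and an adaptive oracle attacker, for additive spread spectrum on white Gaussian hosts of dimension $L$. The attacker owns $m=L^a$ watermarked contents, $0<a<1$, and hides his queries in an anonymous legal batch of polynomial size $N$. We write $Nq=L^b$, $b>0$, where $q$ is the Chernoff bound on the error probability of the primary detector. The attacker's query budget is at least $L$, but too small to reach the detection boundary by chance. We prove that the best stateful detector leaks $L^{\min\{a,b/2\}+o(1)}$ nats of the key against the best attack. For $a<1/2$, this is achieved in polynomial time. For $a>1/2$, assuming the bipartite planted clique conjecture, the best polynomial-time detector leaks $L^{\min\{1,b/2\}+o(1)}$ nats, even if it may randomize or falsify its answers. Under that conjecture, and for large batches, about $\sqrt L$ watermarked contents are therefore the limit of efficient smart detection.**

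***Index Terms*—Adversarial signal processing, metadetection, oracle attacks, planted clique, sample covariance matrix, zero-bit watermarking.**

## I. Introduction

A watermark detector that answers arbitrary queries gives away its key. Starting from one watermarked content, a sensitivity attack locates the detection boundary by line searches and then estimates its orientation [2], [3]. A *smart detector* tries to prevent this by examining the queries it has received [4].

### A. Smart detection as a game

Tondi, Comesaña-Alfaro, Pérez-González and Barni [1] showed that a line search hidden among legal-looking queries can be recognized from their sample covariance matrix. Their work leaves three questions open.

First, the test is designed for one attack model, and the attacker may answer with another. Second, the generalized likelihood ratio test requires an exhaustive search over subsets of queries, and it is not known how much security is lost by avoiding such searches. Third, the best reaction to a suspected attack is unknown.

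We address all three in the signal model of [1], with an oracle shared by the attacker and legal users. The payoff is the information that the attacker obtains about the key.

### B. Contribution

Our main result, Theorem 1, gives the leakage of the game in the asymptotic regime described in the abstract. Up to factors $L^{o(1)}$, it is as follows.

| Contents held by the attacker | Any detector | Polynomial-time detector |
|---|---|---|
| $m=L^a$, $0<a<1/2$ | $\min\{m,\sqrt{Nq}\}$ | $\min\{m,\sqrt{Nq}\}$ |
| $m=L^a$, $1/2<a<1$ | $\min\{m,\sqrt{Nq}\}$ | $\min\{L,\sqrt{Nq}\}$ |

Only the lower bound in the bottom right entry uses the bipartite planted clique conjecture.

The upper bounds hold against every adaptive attacker within the query budget, whatever his computing power. They are attained by a test on submatrices of the covariance matrix of [1] and by a count of the queries close to the boundary.

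The lower bounds hold against every detector in the class that classifies legal queries with error at most $1/3$. They are attained by a nonadaptive, dithered line search. Thus no reaction, whether randomization, a convoluted boundary or deliberate false answers, gives a better exponent than shutting down after an alarm.

Section II reviews related work. Section III defines the game and states the main theorem, and Section IV describes the strategies. Sections V and VI analyze the defenses and the attacks. Section VII concludes.

## II. Prior art

Metadetection was introduced in [4] and developed in [5], [1], for specified models of the attacking queries. Information leakage as a measure of watermarking security comes from [6]. El Choubassi and Moulin [7] studied a game between a detection function and an attacker who submits random test signals.

In machine learning, similar methods are called stateful defenses, and they commonly compare pairs of queries [8], [9]. Hooda *et al.* [10] bound their detection rate for Gaussian probes. Khilar [11] obtains a square-root law for the number of useful queries that can be added to benign traffic. Our term $\sqrt{Nq}$ is a law of that kind. To prove it we must also show that the remaining queries, however chosen, reveal little.

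Covert learning gives cryptographic attacks on efficient query monitors [12], [13]. Ghazi, Manurangsi and Steinke [14] treat servers that may also perturb their answers. They give a defense for hashed parities and an attack on plain parities, and point to classifiers on continuous spaces as an open direction. Lee and Chang [15] seek security under detector access for latent diffusion watermarks, against computationally bounded attackers. We know of no earlier matching bounds for the game studied here, and of no earlier threshold in the number of contents.

Several ingredients are borrowed.

- The passage from small to large submatrices in Section V-B is the restricted isometry certificate of [16]; see also [17].
- Counting possible transcripts is standard in adaptive data analysis [18]. Section V-C combines it with the perceptron argument [19].
- Lemma 4 is a Gaussian analogue of the fingerprinting lemma [20].
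- Reductions from planted clique to Gaussian problems, including the use of random rotations, were developed in [21]–[24]. Amplification of a distinguisher's advantage is studied in [25].

## III. The metadetection game

### A. Notation

Logarithms are natural, and the host variance is normalized to one. The key $\mathbf w$ is uniform on $\{-\gamma,+\gamma\}^L$. We put

$$\Delta=\|\mathbf w\|=\gamma\sqrt L,\qquad \hat{\mathbf w}=\mathbf w/\Delta,\qquad q=e^{-\Delta^2/8},\qquad \Lambda=\log(8NL^2).$$

The orthogonal projection onto $\mathbf w^\perp$ is denoted by $\Pi$. The *primary detector* answers $1$ if

$$\ell(\mathbf y)=\langle\mathbf y,\mathbf w\rangle-\Delta^2/2\ge0,$$

and $0$ otherwise. Its error probability is at most $q$. The sample covariance matrix of [1] has entries

$$\Sigma_{\mathbf y}(i,j)=\frac{\langle\Pi\mathbf y_i,\Pi\mathbf y_j\rangle}{L-1}.$$

Throughout, $L\ge5$, $\Delta\ge2$, $n\le N$ and $1\le m\le\gamma^{-2}$, where $m$ and $n$ are defined next. When $m>\gamma^{-2}$, averaging the contents already gives a constant correlation with the key.

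### B. Formalization of the game

The detector processes $N$ slots in order. Each slot holds one query and carries no user identity.

*Definition 1 (Legal queries):* A legal query is $s\mathbf w+\mathbf g$, where $s$ is a fair bit and $\mathbf g\sim\mathcal N(\mathbf 0,I)$. Both are drawn afresh for each query.

*Definition 2 (Attacker):* The attacker privately holds $m$ contents $\mathbf x_i=\mathbf w+\mathbf z_i$, with independent $\mathbf z_i\sim\mathcal N(\mathbf 0,I)$. Let $X$ consist of these contents and his random coins. He occupies at most $n$ slots, and chooses each successive slot and query as a function of $X$ and his previous answers. The other slots hold legal queries. He sees only the string $A$ of answers to his own queries. The *leakage* is

$$\mathcal I=I(\mathbf w;A\mid X).$$

Dummy queries are allowed, and count towards $n$.

*Definition 3 (Smart detector):* A smart detector is a randomized algorithm with memory that knows $\mathbf w$ and answers each query with $0$, $1$ or a refusal. It is *useful* if, on a legal batch, the expected fraction of answers different from $s$ is at most $1/3$. A *metadetector* is a smart detector that copies the primary detector until it raises an alarm, and refuses the current and all later queries from then on.

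We let $L\to\infty$ with

$$N\le L^{O(1)},\qquad m=L^{a+o(1)},\qquad Nq=L^{b+o(1)},\qquad L\le n\le q^{-(1-\eta)},\tag{1}$$

where $0<a<1$, $b>0$ and $0<\eta<1$ are constants. These conditions imply $\Delta^2=\Theta(\log L)$. The upper bound on $n$ excludes attackers who can simply wait for false positives.

*Efficient* means polynomial time in $L$, and the parameters are assumed efficiently computable. Efficient algorithms read polynomially many digits of their inputs. As is customary, we describe them with real numbers; see [22] for discretization.

A class of detectors has *value exponent* $e$ if both of the following hold:

- Some useful detector in the class has $\mathcal I\le L^{e+o(1)}$ against all attackers.
- For every $\delta>0$, a single attacker obtains $\mathcal I\ge L^{e-\delta}$ against each useful detector in the class, for all large $L$.

### C. Value of the game

We use the following form, with polynomial slack, of the bipartite conjecture of Brennan and Bresler [24, Conjecture 2.3].

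*Conjecture 1 (Bipartite planted clique):* Let $d$ and $M$ be polynomially related. Let $t\le d^{1/2-\epsilon}$ and $k\le M^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider testing a uniform $d\times M$ binary matrix against one in which a uniformly chosen $t\times k$ submatrix has been set to ones. For every efficient randomized test, the sum of the two error probabilities stays bounded away from zero as $d\to\infty$.

**Theorem 1.** *Assume (1).*

1. *The class of all detectors has value exponent $\min\{a,b/2\}$.*
2. *If $a<1/2$ or $b\le2a$, efficient detectors have the same value exponent.*
3. *If $a>1/2$ and Conjecture 1 holds, efficient detectors have value exponent $\min\{1,b/2\}$.*

*In each case the exponent is attained by a metadetector with false alarm probability at most $1/L$, and by efficient nonadaptive attacks.*

## IV. Metadetectors and counterattacks

### A. Two metadetectors

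Both tests are run at every slot $i$, before the query $\mathbf y_i$ is answered.

- *Scan metadetector of order $r$.* Put $\varepsilon=6\sqrt{r\Lambda/(L-1)}$. Raise an alarm if the covariance matrix of $\mathbf y_1,\dots,\mathbf y_i$ has a principal submatrix of order at most $r$ with an eigenvalue outside $[1-\varepsilon,1+\varepsilon]$. For $r=2$ this is an efficient test on pairs of queries.

- *Closeness-to-the-boundary (CTB) metadetector.* Call $\mathbf y$ *borderline* if $|\ell(\mathbf y)|\le1$, and let $p$ be the probability that a legal query is borderline. Put $\lambda=\sqrt{2Nq\Lambda}+\Lambda$. Raise an alarm if $\|\mathbf y_i\|_\infty>2\sqrt\Lambda$, or if more than $ip+\lambda$ of the first $i$ queries are borderline. This efficient test is a variant of the one in [4], [5].

### B. Dithered line search

The attacker picks a uniformly random ordered list $i_1,\dots,i_k$ of distinct slots. He draws independent weights $\psi_j$, uniform on $[0,1]$, and dithers $\mathbf g_j\sim\mathcal N(\mathbf 0,I)$. In slot $i_j$ he submits

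$$\psi_j\mathbf c_j+\sigma_j\mathbf g_j .$$

There are two versions.

- *Separate lines* ($k\le m/2$): $\mathbf c_j=(\mathbf x_{2j-1}+\mathbf x_{2j})/2$ and $\sigma_j^2=1-\psi_j^2/2$.
- *Common line*: $\mathbf c_j=\bar{\mathbf x}=m^{-1}\sum_i\mathbf x_i$ and $\sigma_j=1$.

Let $B_j=1$ if the answer in slot $i_j$ is $1$, and $B_j=0$ otherwise. The attacker estimates the direction of the key by

$$\mathbf v=\sum_{j=1}^kB_j\,\mathbf g_j/\sigma_j.\tag{2}$$

## V. Limiting performance of metadetection

### A. What the attacker knows

Given $X$, the coordinates of $\mathbf w$ are independent, with means $\bar w_l=\gamma\tanh(\gamma\sum_ix_{i,l})$. Since $m\gamma^2\le1$,

$$\|\bar{\mathbf w}\|\le\gamma^2\Big\|\sum_i\mathbf x_i\Big\|,\qquad \mathrm E\|\bar{\mathbf w}\|^2\le2m\gamma^2\Delta^2.\tag{3}$$

For a vector $\mathbf f$, define

$$\Phi(\mathbf f)=\frac{2\langle\mathbf f,\mathbf w-\bar{\mathbf w}\rangle-\|\mathbf f\|^2}{2\gamma^2}.$$

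Hoeffding's lemma [28] gives, for every $\mathbf f$ determined by $X$,

$$\mathrm E\big[e^{\Phi(\mathbf f)}\mid X\big]\le1.\tag{4}$$

In particular, if $\mathbf f$ is a unit vector and $z>0$, then $\langle\mathbf f,\mathbf w-\bar{\mathbf w}\rangle>\gamma z$ has probability at most $e^{-z^2/2}$.

**Lemma 1.** *Every square-integrable $\mathbf f=\mathbf f(X,A)$ satisfies*

$$\big(\mathrm E\langle\mathbf f,\mathbf w-\bar{\mathbf w}\rangle\big)^2\le2\gamma^2\,\mathcal I\;\mathrm E\|\mathbf f\|^2.$$

*Proof:* If $A$ and $\mathbf w$ were independent given $X$, then (4) would give $\mathrm Ee^{\Phi(c\mathbf f)}\le1$ for every real $c$. The Donsker–Varadhan inequality therefore gives $\mathcal I\ge\mathrm E\Phi(c\mathbf f)$ under the true law. Maximize over $c$. ∎

**Lemma 2.** *Suppose that, on an event $E$ of probability at least $1-1/L$, the string $A$ belongs to a set of at most $D$ strings determined by a variable $Z$. Then $I(\mathbf w;A\mid Z)\le\log D+2$.*

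*Proof:* The information is at most

$$H(1_E)+I(\mathbf w;A\mid Z,1_E)\le\log2+\log D+\Pr(E^c)\,L\log2.\qquad∎$$

### B. Scan analysis

**Theorem 2.** *Let $0<\theta\le1/4$, and let the integers $2\le r\le K\le N$ satisfy*

$$\frac{37m}{\theta^2}\le K\le\frac{4\theta}{\gamma^2},\qquad 30K\sqrt{\frac{\Lambda}{r(L-1)}}\le\theta,\qquad(2L)^{1/K}n\le q^{-(1-2\theta)^2}.\tag{5}$$

*The scan metadetector of order $r$ has false alarm probability at most $1/L$. Every attacker receives fewer than $K$ positive answers with probability at least $1-1/L$, and*

$$\mathcal I\le K\log(n+1)+2.$$

The idea is that the sum of many nearly orthogonal positive queries would estimate the key better than the attacker can.

*Proof:* The second condition in (5) says that $5\varepsilon K/r\le\theta$. In particular, $\varepsilon\le1$.

*False alarms.* For legal queries, the vectors $\Pi\mathbf y_i$ are independent standard Gaussians in dimension $L-1$. With probability at least $1-2e^{-z^2/2}$, all singular values of an $(L-1)\times r$ standard Gaussian matrix lie within $\sqrt r+z$ of $\sqrt{L-1}$ [26, Theorem II.13].

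Take $z=\sqrt{2r\Lambda}$. Then $(\sqrt r+z)/\sqrt{L-1}\le\varepsilon/3$, so the corresponding eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$. Smaller submatrices are covered by interlacing. The false alarm probability is thus at most $2N^re^{-r\Lambda}\le1/L$.

*What the test certifies.* Consider any $K$ answered queries. In each $r\times r$ principal submatrix, the entries sum to at most $r(1+\varepsilon)$, and the diagonal sums to at least $r(1-\varepsilon)$. The average off-diagonal entry is therefore at most $2\varepsilon/(r-1)\le4\varepsilon/r$.

Averaging over submatrices gives the same bound for the $K\times K$ matrix. Hence the sum $\mathbf s$ of these $K$ queries satisfies

$$\|\Pi\mathbf s\|^2\le(L-1)\big[K(1+\varepsilon)+4\varepsilon K^2/r\big]\le(1+\theta)KL.$$

If all $K$ answers are positive, then also $\langle\mathbf s,\hat{\mathbf w}\rangle\ge K\Delta/2$. Using $K\gamma^2\le4\theta$, we obtain

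$$\frac{\langle\mathbf s,\mathbf w\rangle}{\|\mathbf s\|}\ge\frac{\gamma\Delta\sqrt K}{2\sqrt{1+\theta+K\gamma^2/4}}\ge(1-\theta)\frac{\gamma\Delta\sqrt K}{2}.\tag{6}$$

*What the attacker can produce.* For each $K$-subset $S$ of $\{1,\dots,n\}$, run the attacker with the answer $1$ at the queries numbered by $S$, and $0$ at the others. Let $\mathbf f_S$ be the normalized sum of the queries numbered by $S$. If this is undefined, use a fixed unit vector.

Each $\mathbf f_S$ is a function of $X$ alone. By (4), a union bound and the last condition in (5), with probability at least $1-1/(2L)$ every $S$ satisfies

$$\langle\mathbf f_S,\mathbf w-\bar{\mathbf w}\rangle\le\gamma\sqrt{2\log(2Ln^K)}\le(1-2\theta)\frac{\gamma\Delta\sqrt K}{2}.$$

Moreover, $\|\sum_i\mathbf z_i\|\le2\sqrt{mL}$ except with probability $e^{-L/2}\le1/(2L)$. In that case (3) and (5) give

$$\|\bar{\mathbf w}\|\le3\gamma\Delta\sqrt m<\theta\,\frac{\gamma\Delta\sqrt K}{2}.$$

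On these two events, $\langle\mathbf f_S,\mathbf w\rangle<(1-\theta)\gamma\Delta\sqrt K/2$ for all $S$. If the attacker received $K$ positive answers, the set $S$ of the first $K$ would contradict (6).

When there are fewer than $K$ positive answers, $A$ is determined by $X$, their positions and the position of the first refusal. There are at most $(n+1)^K$ possibilities, so Lemma 2 applies. ∎

Theorem 2 is not restricted to (1). For fixed $m$ and sufficiently small fixed $\gamma$, the pairwise test holds every attacker below $600m$ positive answers with probability at least $1-1/L$. This remains true for $n=N\le e^{cL}$ and large $L$, where $c=c(m,\gamma)>0$.

### C. CTB analysis

**Theorem 3.** *The CTB metadetector has false alarm probability at most $1/L$. For an absolute constant $C$, every attacker satisfies*

$$\mathcal I\le C\Delta^2\Lambda^3\big(nq+\sqrt{Nq\Lambda}+\Lambda\big).$$

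*Proof:* For either kind of legal query, $p$ is the standard normal measure of $[\Delta/2-1/\Delta,\ \Delta/2+1/\Delta]$. Therefore

$$p\le\frac{2e^{1/2}}{\Delta\sqrt{2\pi}}\,q\le q.$$

We use the maximal form of Bernstein's inequality [27]. For at most $N$ independent Bernoulli($p$) variables, the probability that some partial sum exceeds its mean by $\lambda$ is at most

$$\exp\Big(-\frac{\lambda^2}{2(Np+\lambda/3)}\Big)\le e^{-\Lambda}.$$

The same holds for deviations below the mean. Also, each coordinate of a legal query exceeds $2\sqrt\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. The false alarm probability is at most $(2NL+1)e^{-\Lambda}\le1/L$.

*Few borderline queries are answered.* Consider the run in which alarms are ignored. It agrees with the real run until the first alarm. The attacker's slots in this run are determined by $(X,\mathbf w)$.

Except with probability $e^{-\Lambda}$, for every $i$ the first $i$ slots therefore contain at least $(i-n)p-\lambda$ legal borderline queries. The number of the attacker's borderline queries answered in the real run is then at most

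$$K=\lceil nq+2\lambda\rceil.$$

*The other answers are predictable.* Let $J=\lceil48\Delta^2\Lambda^2\rceil$. If $J>L$, the theorem follows from $\mathcal I\le L\log2$. Otherwise, split the coordinates into $J$ blocks of size at most $2L/J$. The blocks of the key are independent given $X$, so

$$\mathcal I\le\sum_{\mathcal B}I(\mathbf w_{\mathcal B};A\mid X,\mathbf w_{\mathcal B^c}).\tag{7}$$

Fix a block $\mathcal B$ and put $\mathbf e=(\mathbf w-\bar{\mathbf w})_{\mathcal B}$. Every answered query has $\|\mathbf y_{\mathcal B}\|^2\le R^2$, where $R^2=8\Lambda L/J$.

Consider an observer who knows $Z=(X,\mathbf w_{\mathcal B^c})$. He keeps a vector $\mathbf f$ supported on $\mathcal B$, initially zero. For each attacking query $\mathbf y$, he predicts the answer $1$ exactly when

$$\ell(\mathbf y)-\langle\mathbf y_{\mathcal B},\mathbf e-\mathbf f\rangle\ge0.$$

The left side does not depend on $\mathbf w_{\mathcal B}$, so he can compute it.

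After a mistake on a borderline query, he leaves $\mathbf f$ unchanged. After any other mistake, he adds $\omega\mathbf y_{\mathcal B}/R^2$ to $\mathbf f$, where $\omega$ is the sign of $\ell(\mathbf y)$. Such a mistake implies $\omega\langle\mathbf y_{\mathcal B},\mathbf e-\mathbf f\rangle\ge1$. The update therefore lowers $\|\mathbf e-\mathbf f\|^2$ by at least $1/R^2$. After $K$ updates,

$$\Phi(\mathbf f)=\frac{\|\mathbf e\|^2-\|\mathbf e-\mathbf f\|^2}{2\gamma^2}\ge\frac{KJ}{16\Lambda\Delta^2}\ge3K\Lambda.\tag{8}$$

Given $Z$, the positions of the two kinds of mistakes allow us to replay both the attacker and the observer. Thus they determine $\mathbf f$. There are at most $(n+1)^{2K}\le e^{2K\Lambda}$ pairs of position lists with at most $K$ entries each.

Inequality (4) remains true given $Z$ for vectors supported on $\mathcal B$. So the probability that any such pair of lists produces a vector satisfying (8) is at most $e^{-K\Lambda}$.

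Consequently, except with probability $2e^{-\Lambda}\le1/L$, there are at most $K$ borderline mistakes and fewer than $K$ others. Given $Z$, these mistakes and the first refusal determine $A$, which leaves at most $(n+1)^{2K}$ possibilities. By Lemma 2, each of the $J$ terms in (7) is at most $2K\Lambda+2$. ∎

## VI. Limiting performance of the counterattacks

### A. Hiding a line search in legal traffic

Given $\mathbf w$, let $\mathsf P$ be the law of a legal query, and put

$$\mathsf Q=\int_0^1\mathcal N(\psi\mathbf w,I)\,d\psi.$$

With $\varphi$ the standard Gaussian density, the weighted inequality of arithmetic and geometric means gives

$$\varphi(\mathbf y-\psi\mathbf w)=e^{\psi(1-\psi)\Delta^2/2}\varphi(\mathbf y)^{1-\psi}\varphi(\mathbf y-\mathbf w)^\psi\le\frac{(1-\psi)\varphi(\mathbf y)+\psi\varphi(\mathbf y-\mathbf w)}{q}.$$

Integrating over $\psi$, we find a probability law $\mathsf P'$ such that

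$$\mathsf P=q\,\mathsf Q+(1-q)\,\mathsf P'.\tag{9}$$

We may thus regard each legal slot as independently *marked* with probability $q$. Marked slots are filled from $\mathsf Q$, and the others from $\mathsf P'$.

This decomposition can be sampled efficiently. Draw $\psi$ uniformly, draw $s\sim\mathrm{Bernoulli}(\psi)$, and set $\mathbf y=s\mathbf w+\mathbf g$. Then mark $\mathbf y$ with probability $q\varphi(\mathbf y-\psi\mathbf w)/[(1-\psi)\varphi(\mathbf y)+\psi\varphi(\mathbf y-\mathbf w)]$.

**Lemma 3.** *Replacing $k$ uniformly chosen slots of a legal batch by independent draws from $\mathsf Q$ changes its law by at most $k/\sqrt{Nq}$ in total variation.*

*Proof:* Assume $k^2\le Nq$, since otherwise the claim is trivial. It suffices to compare the patterns of marks. The replacement forces a uniform $k$-set $S$ to be marked.

With $S'$ an independent copy of $S$, the likelihood ratio has second moment $\mathrm E\,q^{-|S\cap S'|}$. Expectations of convex functions of a hypergeometric variable are bounded by those for the corresponding binomial variable [28, Theorem 4]. Hence

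$$1+\chi^2\le\Big(1+\frac{k}{Nq}\Big)^k\le e^{k^2/(Nq)}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le k/\sqrt{Nq}$. ∎

Let $\mathrm E_1$ denote expectation when the slots $i_1,\dots,i_k$ hold $\psi_j\mathbf w+\boldsymbol\xi_j$, with independent $\boldsymbol\xi_j\sim\mathcal N(\mathbf 0,I)$, and the other slots are legal.

**Lemma 4.** *Every useful detector satisfies*

$$\mathrm E_1\big[B_1\langle\boldsymbol\xi_1,\mathbf w\rangle\big]\ge\frac13-\frac{k\Delta}{\sqrt{Nq}}.$$

*Proof:* First take $k=1$. Let $F_{\mathbf w}(\mathbf y)$ be the probability of the answer $1$ when $\mathbf y$ is placed in a random slot of a legal batch. Differentiating the Gaussian density gives

$$\frac{d}{d\psi}\mathrm EF_{\mathbf w}(\psi\mathbf w+\boldsymbol\xi)=\mathrm E\big[F_{\mathbf w}(\psi\mathbf w+\boldsymbol\xi)\langle\boldsymbol\xi,\mathbf w\rangle\big].$$

After integration over $[0,1]$, the expectation in the lemma equals $\mathrm EF_{\mathbf w}(\mathbf w+\boldsymbol\xi)-\mathrm EF_{\mathbf w}(\boldsymbol\xi)$. This is at least $1/3$ by usefulness.

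For general $k$, condition on $(\mathbf w,i_1,\psi_1,\boldsymbol\xi_1)$ and apply Lemma 3 to the other $N-1$ slots. The conditional probability that $B_1=1$ changes by at most $(k-1)/\sqrt{(N-1)q}\le k/\sqrt{Nq}$. Finally, $\mathrm E|\langle\boldsymbol\xi_1,\mathbf w\rangle|\le\Delta$. ∎

**Lemma 5.** *Let $k\le L$ and $m\Delta^4\le L/256$. In either version of the attack, $\mathrm E\|\mathbf v\|^2\le10kL$. If $\mathrm E\langle\mathbf v,\mathbf w\rangle\ge k/4$, then $\mathcal I\ge k/(1280\Delta^2)$.*

*Proof:* The matrix $G$ with columns $\mathbf g_j$ satisfies $\mathrm E\|G\|_{\rm op}^2\le(\sqrt L+\sqrt k)^2+1\le5L$. The coefficients in (2) have squared norm at most $2k$. This proves the first claim.

The dithers are independent of $\bar{\mathbf w}$. By (3),

$$\mathrm E|\langle\mathbf v,\bar{\mathbf w}\rangle|\le\sqrt2\sum_j\mathrm E|\langle\mathbf g_j,\bar{\mathbf w}\rangle|\le2k\gamma\Delta\sqrt m\le k/8.$$

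So $\mathrm E\langle\mathbf v,\mathbf w-\bar{\mathbf w}\rangle\ge k/8$, and Lemma 1 gives the second claim. ∎

### B. Separate lines against arbitrary detectors

**Theorem 4.** *Let $m\Delta^4\le L/256$ and $k\le\min\{m/2,\ n,\ \sqrt{Nq}/(12\Delta)\}$. The attack with separate lines obtains $\mathcal I\ge k/(1280\Delta^2)$ against every useful detector.*

*Proof:* Put $\boldsymbol\xi_j=\psi_j(\mathbf c_j-\mathbf w)+\sigma_j\mathbf g_j$. These vectors are independent standard Gaussians, independent of the key and the weights. The batch is therefore distributed as under $\mathrm E_1$.

Given the key, the weights, the slots, the batch and the detector's coins, $\mathbf g_j$ has conditional mean $\sigma_j\boldsymbol\xi_j$. By symmetry and Lemma 4,

$$\mathrm E\langle\mathbf v,\mathbf w\rangle=k\,\mathrm E_1\big[B_1\langle\boldsymbol\xi_1,\mathbf w\rangle\big]\ge k/4.$$

Apply Lemma 5. ∎

### C. A common line against efficient detectors

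Write $\bar{\mathbf x}=\mathbf w+\mathbf u$, where $\mathbf u\sim\mathcal N(\mathbf 0,I/m)$. Queries along the common line have the form $\psi_j\mathbf w+\boldsymbol\xi_j$, with

$$\boldsymbol\xi_j=\psi_j\mathbf u+\mathbf g_j.$$

Let $\mathrm E_2$ denote expectation under this attack.

We show that an efficient detector cannot exploit the shared component $\mathbf u$. Indistinguishability of the batches is not enough, for two reasons. Lemma 4 concerns the answer to an identified attacking query, and its statistic has unbounded size. The reduction must therefore produce one known attacking query, and it must detect a vanishing relative advantage.

**Lemma 6.** *Assume (1), $a>1/2$ and Conjecture 1. Let $2\le k\le(Nq)^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Let $B$ be a bit computed by an efficient randomized algorithm from the key, the batch and $i_1$. Let $W$ be either $1$ or $\langle\boldsymbol\xi_1,\mathbf w\rangle$. Then*

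$$\mathrm E_2[BW]-\mathrm E_1[BW]\to0.$$

*Proof:* Define $\mathrm E_1'$ like $\mathrm E_1$, except that $\boldsymbol\xi_1$ has covariance $(1+\psi_1^2/m)I$. In all three experiments, $\mathrm EW^2\le2\Delta^2$. The $\chi^2$-divergence of the modified experiment from that of $\mathrm E_1$ is at most

$$(1-m^{-2})^{-L/2}-1=O(L/m^2).$$

By Cauchy–Schwarz, $\mathrm E_1'[BW]-\mathrm E_1[BW]\to0$. It remains to compare $\mathrm E_2$ with $\mathrm E_1'$.

*Step 1: A Gaussian instance.* Put $\delta=(a-1/2)/2$, $t=\lfloor L^{1/2-\delta}\rfloor$ and $M=\lfloor Nq/2\rfloor$. Take an $(L-1)\times M$ instance of Conjecture 1, with planted size $t\times(k-1)$.

We use the Gaussian rejection kernel of [23] and [24, Section 7.1]. For a parameter $R$, it runs in time polynomial in $R$. Up to total variation error $O(R^{-3})$, it maps a fair bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\nu,1)$, where $\nu=\Theta(1/\sqrt{\log R})$.

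Apply it to every entry with $R=LM$, and append a row of fresh Gaussians. Up to total variation error $o(1)$, the resulting $L\times M$ matrix $Y$ is standard Gaussian in the null case. In the planted case, it is standard Gaussian plus $\nu\mathbf 1_T\mathbf 1_S^{\mathsf T}$. Here $|T|=t$, $|S|=k-1$, and $T$ omits the last row.

*Step 2: One known attacking query.* Draw $\mathbf w$, $\psi_1$, $\mathbf u'\sim\mathcal N(\mathbf 0,I/m)$ and $\boldsymbol\xi'=\psi_1\mathbf u'+\mathbf g$, with $\mathbf g$ standard Gaussian. Let $c$ be the cosine of the angle between $\mathbf u'$ and $\boldsymbol\xi'$, and let $c_0=\sqrt{t/(L-1)}$. With probability $1-L^{-\omega(1)}$,

$$\|\mathbf u'\|^2\le2L/m,\qquad|c|\le\frac{2\big(\sqrt{2L/m}+\log L\big)}{\sqrt L}\le c_0.$$

If this fails, the simulation outputs $0$. Otherwise, define the unit vector

$$\mathbf h=\frac{c}{c_0\sqrt{L-1}}\,(1,\dots,1,0)+\sqrt{1-c^2/c_0^2}\;(0,\dots,0,1).$$

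For *every* possible $T$, the cosine between $\mathbf h$ and $\mathbf 1_T$ is exactly $c$. Draw a uniformly random orthogonal matrix $O$, and put

$$\boldsymbol\xi_1=\|\boldsymbol\xi'\|\,O\mathbf h,\qquad\mathbf u=\|\mathbf u'\|\,O\mathbf 1_T/\sqrt t.$$

The simulation knows $\boldsymbol\xi_1$ and does not need $\mathbf u$. The pairs $(\mathbf u,\boldsymbol\xi_1)$ and $(\mathbf u',\boldsymbol\xi')$ have the same Gram matrix, and both have rotation-invariant laws. Given $\psi_1$, they thus have the same law off the failure event.

*Step 3: The rest of the batch.* Let $\beta=\|\mathbf u'\|/(\nu\sqrt t)$. Then

$$\beta\le\beta_0:=\sqrt{2L/(m\nu^2t)}=L^{-\delta/2+o(1)}.$$

For each column $Y_j$, draw a uniform $\psi_j'\in[0,1]$ and a standard Gaussian $\mathbf g_j'$, and form

$$\mathbf y_j'=\psi_j'\mathbf w+\psi_j'\beta\,OY_j+\sqrt{1-(\psi_j'\beta)^2}\;\mathbf g_j'.\tag{10}$$

An unplanted column gives an independent draw from $\mathsf Q$. A planted column gives $\psi_j'(\mathbf w+\mathbf u)$ plus independent standard Gaussian noise.

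Place $\psi_1\mathbf w+\boldsymbol\xi_1$ in a uniform slot $i_1$. Among the other slots, mark $k-1$ chosen uniformly, and mark each remaining slot with probability $q$. If fewer than $M$ slots are marked, output $0$; this has probability $e^{-\Omega(Nq)}$.

Otherwise, assign the vectors (10) to marked slots by a uniformly random injection. Fill the other marked slots from $\mathsf Q$, and the unmarked slots from $\mathsf P'$. Compute $B$ and output $BW$.

In the real attack, given the marked set, the slots $i_2,\dots,i_k$ form a uniform $(k-1)$-subset of it. The planted columns land on such a subset as well. Let $H(Y)$ be the expected output given $Y$. The failure events contribute $o(1)$ by Cauchy–Schwarz, so

$$\mathrm EH(Y)=\begin{cases}\mathrm E_1'[BW]+o(1)&\text{in the null case,}\\ \mathrm E_2[BW]+o(1)&\text{in the planted case, uniformly for each fixed }(T,S).\end{cases}\tag{11}$$

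*Step 4: Concentration.* Fix all the randomness of the simulation except the $\mathbf g_j'$. This fixes $W$. The vectors (10) are then jointly Gaussian, with a covariance that does not depend on $Y$ and is at least $(1-\beta_0^2)I$.

Changing $Y$ to $\tilde Y$ moves their mean by at most $\beta_0\|Y-\tilde Y\|_F$. For large $L$, their law therefore changes by at most $\beta_0\|Y-\tilde Y\|_F$ in total variation. Since $\mathrm E|W|\le2\Delta$, the function $H$ is $2\Delta\beta_0$-Lipschitz. The Gaussian Poincaré inequality gives

$$\operatorname{Var}H(Y)\le4\Delta^2\beta_0^2\to0,$$

both in the null case and for each fixed $(T,S)$.

Average $L$ independent simulations on the same $Y$. This estimates $H(Y)$ with variance at most $2\Delta^2/L$. The average is therefore within $o(1)$ of the appropriate value in (11), with probability $1-o(1)$.

Suppose that the two values in (11) differ by more than a fixed $\kappa>0$ for infinitely many $L$. Compute the average for $Y$ and for a freshly drawn null matrix. Declare a planting if the two averages differ by more than $\kappa/2$. This efficient test has errors tending to zero along those $L$, contrary to Conjecture 1. ∎

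**Theorem 5.** *Assume (1), $a>1/2$ and Conjecture 1. Run the attack with a common line, where $2\le k\le\min\{n,(Nq)^{1/2-\epsilon}\}$ for a fixed $\epsilon>0$.*

1. *If $k\le L$, every efficient useful detector has $\mathcal I\ge k/(1280\Delta^2)$ for all large $L$.*
2. *If $k\ge L\log^3L$, then against every efficient metadetector with false alarm probability $o(1)$, the attacker recovers $\mathbf w$ exactly and causes no alarm, with probability $1-o(1)$.*

*Proof:* We have $\mathbf g_1=\boldsymbol\xi_1-\psi_1\mathbf u$ and $\mathrm E|\langle\mathbf u,\mathbf w\rangle|\le\Delta/\sqrt m\to0$. Lemmas 4 and 6 give

$$\mathrm E\langle\mathbf v,\mathbf w\rangle=k\,\mathrm E_2\big[B_1\langle\mathbf g_1,\mathbf w\rangle\big]\ge k\big(1/3-o(1)\big).$$

Part 1 follows from Lemma 5.

For part 2, apply Lemma 6 with $W=1$ and $B$ the indicator of an alarm. Together with Lemma 3, it shows that the alarm probability is $o(1)$. We may therefore analyze the run in which the primary detector gives all the answers.

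Write $\mathbf v=\zeta\hat{\mathbf w}+\Pi\mathbf v$. With probability $1-o(1)$, $|\langle\bar{\mathbf x},\hat{\mathbf w}\rangle-\Delta|\le1$. Condition on such $\bar{\mathbf x}$ and $\mathbf w$. Then $\zeta=\sum_jB_j\langle\mathbf g_j,\hat{\mathbf w}\rangle$ is a sum of independent terms. Each has variance at most one and mean

$$\int_0^1\frac{1}{\sqrt{2\pi}}\exp\Big(-\tfrac12\big(\Delta/2-\psi\langle\bar{\mathbf x},\hat{\mathbf w}\rangle\big)^2\Big)d\psi=\frac{1+o(1)}{\Delta}.$$

By Chebyshev's inequality, $\zeta\ge k/(3\Delta)$ with probability $1-o(1)$.

The answers do not depend on the vectors $\Pi\mathbf g_j$. Given the key and the answers, $\Pi\mathbf v$ is thus a centered Gaussian vector with covariance at most $kI$. So $\|\Pi\mathbf v\|_\infty\le2\sqrt{k\log L}$ with probability $1-o(1)$.

Since $\Delta^2=O(\log L)$ and $k\ge L\log^3L$, this is smaller than $k/(3\Delta\sqrt L)$ for large $L$. Hence $\mathbf w=\gamma\operatorname{sign}(\mathbf v)$. ∎

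### D. Proof of Theorem 1

Take $\theta=\eta/5$ and $K=\lceil37m/\theta^2\rceil$. Under (1), we have $K\gamma^2\to0$, $(2L)^{1/K}\to1$ and $(1-2\theta)^2>1-\eta$. For large $L$, the conditions (5) hold with $r=K$, because $a<1$. They hold with $r=2$ if $a<1/2$. In either case, Theorem 2 gives $\mathcal I\le L^{a+o(1)}$.

Since $nq\le1$, Theorem 3 gives $\mathcal I\le L^{b/2+o(1)}$ with an efficient metadetector. The bound $\mathcal I\le L\log2$ always holds. Both metadetectors are useful, since their error rate is at most $q+1/L$. Choosing the better available bound proves all the upper bounds.

For parts 1 and 2, the lower bound is Theorem 4 with the largest permitted $k$, which is $L^{\min\{a,b/2\}+o(1)}$. For part 3, use Theorem 5 with $k=\lfloor L^{\min\{1,b/2\}-\delta/2}\rfloor$ and $\delta$ small. ∎

### E. Consequences for watermark removal

Suppose that the attacker computes a vector $\mathbf d$ to subtract from watermarked contents. To bring their mean correlation down to the detection threshold, he needs $\mathrm E\langle\mathbf d,\mathbf w\rangle\ge\Delta^2/2$. By (3) and Lemma 1,

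$$\mathrm E\langle\mathbf d,\mathbf w\rangle\le\big(\gamma\Delta\sqrt{2m}+\gamma\sqrt{2\mathcal I}\big)\sqrt{\mathrm E\|\mathbf d\|^2}.$$

Consequently,

$$\mathrm E\|\mathbf d\|^2\ge\frac{L\Delta^2}{16\,(m\Delta^2+\mathcal I)}.$$

Under (1), the scan metadetector of Section VI-D therefore forces a distortion of $L^{1-a-o(1)}$. The choice $\mathbf d=\bar{\mathbf x}$ achieves the same exponent without any queries.

In the setting of part 1 of Theorem 5, the vector $\mathbf d=4\Delta^2\mathbf v/k$ has $\mathrm E\langle\mathbf d,\mathbf w\rangle\ge\Delta^2$ and $\mathrm E\|\mathbf d\|^2\le160\Delta^4L/k$. Thus, under Conjecture 1 and for $b\ge2$, the distortion exponent that an efficient detector can enforce falls from $1/2$ to $0$ as $a$ crosses $1/2$.

## VII. Conclusions

In the regime (1), smart detection limits all adaptive oracle attacks. For $a<1/2$, the better of a pairwise covariance test and a boundary count has the optimal exponent. For $a>1/2$ and $b>2a$, searching over large subsets of queries gives a strictly smaller exponent than the count, and under Conjecture 1 no efficient detector improves on the count.

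The results concern additive spread spectrum, white Gaussian hosts, anonymous queries and contents unknown to the detector. They are asymptotic, and the constants and logarithmic factors have not been optimized. The efficient exponent on the line $a=1/2$, $b>1$ is not determined. It would also be of interest to base part 3 of Theorem 1 on the ordinary planted clique conjecture, and to find the corresponding threshold for informed embedding.

## References

[1] B. Tondi, P. Comesaña-Alfaro, F. Pérez-González, and M. Barni, "Smart detection of line-search oracle attacks," *IEEE Trans. Inf. Forensics Security*, 2017.

[2] I. J. Cox and J.-P. M. G. Linnartz, "Public watermarks and resistance to tampering," in *IEEE ICIP*, 1997.

[3] P. Comesaña, L. Pérez-Freire, and F. Pérez-González, "Blind Newton sensitivity attack," *IEE Proc. Inf. Security*, 2006.

[4] M. Barni, P. Comesaña-Alfaro, F. Pérez-González, and B. Tondi, "Are you threatening me?: Towards smart detectors in watermarking," in *SPIE Electronic Imaging*, 2014.

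[5] B. Tondi, P. Comesaña-Alfaro, F. Pérez-González, and M. Barni, "On the effectiveness of meta-detection for countering oracle attacks in watermarking," in *IEEE WIFS*, 2015.

[6] F. Cayre, C. Fontaine, and T. Furon, "Watermarking security: Theory and practice," *IEEE Trans. Signal Process.*, 2005.

[7] M. El Choubassi and P. Moulin, "Joint detection-estimation games for sensitivity analysis attacks," in *Proc. SPIE 7254*, 2009.

[8] S. Chen, N. Carlini, and D. Wagner, "Stateful detection of black-box adversarial attacks," arXiv:1907.05587.

[9] H. Li *et al.*, "Blacklight: Scalable defense for neural networks against query-based black-box attacks," in *USENIX Security*, 2022.

[10] A. Hooda *et al.*, "Theoretically principled trade-off for stateful defenses against query-based black-box attacks," arXiv:2307.16331.

[11] S. C. Khilar, "The limits of query monitoring against distributed model extraction," arXiv:2610.13083.

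[12] R. Canetti and A. Karchmer, "Covert learning: How to learn with an untrusted intermediary," in *TCC*, 2021.

[13] A. Karchmer, "Theoretical limits of provable security against model extraction by efficient observational defenses," in *IEEE SaTML*, 2023.

[14] B. Ghazi, P. Manurangsi, and T. Steinke, "Is preventing model distillation possible? A theoretical perspective," arXiv:2612.45912.

[15] D. Z. Lee and E.-C. Chang, "Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access," arXiv:2612.01318.

[16] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," *IEEE Trans. Inf. Theory*, 2014.

[17] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, 2021.

[18] C. Dwork *et al.*, "Generalization in adaptive data analysis and holdout reuse," in *NeurIPS*, 2015.

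[19] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symp. Mathematical Theory of Automata*, 1962.

[20] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *SODA*, 2017.

[21] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *COLT*, 2013.

[22] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[23] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[24] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *COLT*, 2020; arXiv:2005.08099.

[25] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," in *STOC*, 2024.

[26] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

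[27] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[28] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
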